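# Near-minimax maximum a posteriori estimators in linear inverse problems over symmetric convex classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of an element of a separable Banach space from finitely many linear measurements with Gaussian noise. The unknown lies in a compact, convex, symmetric set $K$, and the error is measured in a continuous seminorm. Nothing else is assumed about the forward map, the class or the loss.

We prove that there is always a log-concave prior on $K$ whose maximum a posteriori (MAP) estimator attains the minimax risk up to a logarithmic factor. The factor stays bounded as the number of measurements grows at a fixed signal-to-noise ratio. The result covers Besov and bounded variation balls under arbitrary ill-posed or incomplete linear measurements. At the cost of a second logarithm and a small additive term, one prior serves a whole nested family of classes. We also determine the minimax risk itself, up to a logarithm, through a stochastic modulus of continuity. The priors are finite-dimensional and depend on the problem, and no efficient construction is claimed.

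## 1. Introduction

Let $X$ be a separable Banach space and $A:X\to\mathbb R^J$ a bounded linear map. We wish to reconstruct $u^\dagger\in X$ from

$$y=Au^\dagger+\xi,\qquad \xi\sim N(0,\sigma^2I).\tag{1.1}$$

Any positive definite noise covariance can be reduced to this form. The a priori information is that $u^\dagger$ belongs to a compact convex set $K=-K$. Given a continuous seminorm $\|\cdot\|$ on $X$, the worst-case risk of an estimator $\hat u$ and the minimax risk are

$$r(\hat u,K)=\sup_{u^\dagger\in K}\big(\mathbb E\|\hat u(y)-u^\dagger\|^2\big)^{1/2},\qquad R(K)=\inf_{\hat u}r(\hat u,K),$$

where the infimum runs over all Borel maps $\mathbb R^J\to X$.

A log-concave prior with formal density $\exp(-\Psi/\sigma^2)$ leads to the Tikhonov problem

$$\min_u\ \tfrac12|y-Au|^2+\Psi(u),\qquad \Psi\text{ convex}.\tag{1.2}$$

Building on [9, 16], Agapiou, Burger, Dashti and Helin [1] showed that for $B^s_1$-Besov priors the solutions of (1.2) are exactly the small-ball modes of the posterior. They also proved consistency in the range of the forward map. We ask how well a MAP estimator can recover $u^\dagger$ itself, compared with all other estimators.

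### 1.1. Non-quadratic prior information and the need for an optimality theory

For deterministic noise with $|\xi|\le\sigma$ there is a classical answer. Any element of $K$ that fits the data to within $\sigma$ is optimal up to a factor two, and the optimal error is governed by the modulus $\sup\{\|h\|:h\in K,\ |Ah|\le\sigma\}$ [20]. This holds for every $A$, $K$ and loss.

Gaussian noise is different. Its Euclidean norm is about $\sigma\sqrt J$, so the deterministic theory degenerates as $J$ grows. Least squares over $K$ can miss the minimax risk by a power of the dimension, even when $A$ is the identity [6]. Penalizing with the norm that defines $K$ can also fail (example 4.7). It is therefore not clear that (1.2), whose quadratic misfit is dictated by the noise model, is a rich enough family of methods.

### 1.2. Review of the main results

Write $b=\max_{u\in K}|Au|$ and $N=\min\{J,\,b^2/\sigma^2\}$. Our main result, theorem 4.4, states that for every $(A,\sigma,K,\|\cdot\|)$ as above there is a log-concave prior on $K$ with a unique MAP estimator $\hat u$ such that

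$$r(\hat u,K)\le\big(12+6\log(1+N)\big)R(K).$$

For Hilbertian losses the logarithm can be replaced by its square root. Theorem 4.6 is an adaptive version.

The proof has three steps.

1. Draw the truth from any distribution on $K$, and transport the law of the data optimally onto the law of the *noise*. The displacement of this transport is a proximal map with values in $AK$, and its residual is exactly Gaussian (theorem 3.1).
2. A minimax argument makes this uniform in the truth. For any convex data fidelity of moderate growth and any continuous convex regularizer, some MAP estimator satisfies, in expectation and up to an arbitrarily small error, the basic inequality of the corresponding variational method (theorem 3.2).
3. The best choice of fidelity is dual to a stochastic modulus of continuity. By iterating posterior means, we show that this modulus exceeds the minimax risk by at most a logarithmic factor (theorem 4.3).

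The results concern linear forward maps and the mode of the posterior, not its spread. We do not know whether the logarithm in theorem 4.4 is needed. In theorem 4.3 it is needed, up to iterated logarithms (proposition 5.1).

### 1.3. Optimality of MAP estimators

Optimal or nearly optimal rates for (1.2) are known for Sobolev and Besov penalties when the forward map has a prescribed degree of smoothing [2, 17, 23, 27]. For bounded variation classes, [11] obtains nearly optimal rates with a multiscale fidelity, under a wavelet–vaguelette type assumption.

For an arbitrary $A$ and convex $K$, Donoho [12] solved the problem of estimating one linear functional. Reductions to deterministic noise in the wavelet domain appear in [13]. Neykov [22] characterized the minimax risk over convex sets for direct observations and Euclidean loss.

The closest work is that of Juditsky and Nemirovski [18, 19]. They allow any $A$ and give computable estimators that are minimax up to logarithms when $K$ and the dual unit ball of the loss are spectratopes, that is, sets described by quadratic matrix inequalities. This excludes $\ell^1$-type balls, which are the sparsity-promoting classes of [1]. To our knowledge, no convex variational method was known to be near-minimax without such structure. Other notions of a best convex regularizer are studied in [5, 25, 26].

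The transport step uses Caffarelli's contraction theorem [4] and the computation behind the "five gradients" inequality of [10]. Optimal transport has been used for denoising with the law of the signal as target [15]. The third step uses an information inequality of the type in [24].

### 1.4. Notation

The Euclidean norm is $|\cdot|$, and $B_\epsilon(u)$ is the open ball in the norm of $X$. The loss $\|\cdot\|$ is *Hilbertian* if it comes from a positive semidefinite bilinear form. We write $\mathbb E_u$ for expectation in (1.1) with $u^\dagger=u$. The letters $c,C$ denote positive absolute constants that may change between lines.

### 1.5. Organization of the paper

Section 2 collects facts on modes and proximal maps. Section 3 constructs the priors, and section 4 contains the main results. Section 5 relates them to optimal recovery. The proofs are in section 6.

## 2. Modes of log-concave measures

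### 2.1. Weak and strong modes

We use the definitions of [9, 16], with shifts in all of $X$. A point $\hat u$ is a *strong mode* of a probability measure $\mu$ if $\mu(B_\epsilon(\hat u))/\sup_u\mu(B_\epsilon(u))\to1$ as $\epsilon\to0$. It is a *weak mode* if it lies in the support and $\limsup_{\epsilon\to0}\mu(B_\epsilon(u))/\mu(B_\epsilon(\hat u))\le1$ for all $u\in X$.

**Definition 2.1.** An *admissible prior on $K$* is a probability measure with density proportional to $\exp(-\Psi/\sigma^2)$ with respect to Lebesgue measure on the affine hull of a polytope $K_0\subset K$. Here $\Psi$ is finite and strictly convex on the relative interior of $K_0$, tends to $+\infty$ at its relative boundary, and equals $+\infty$ elsewhere.

Admissible priors are log-concave.

**Lemma 2.2.** *For an admissible prior and any $y$, the posterior has exactly one strong mode and one weak mode. Both equal the unique solution $\hat u(y)$ of (1.2), which is continuous in $y$.*

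We call $\hat u$ the MAP estimator.

### 2.2. Proximal maps and the convex order

A *proximal map* has the form $T(y)=\arg\min_z\{\frac12|y-z|^2+\varphi(z)\}$, with $\varphi:\mathbb R^J\to(-\infty,\infty]$ proper, convex and lower semicontinuous. By Moreau's theorem [21], these maps are exactly the 1-Lipschitz gradients of convex functions. In particular, they form a convex set.

For integrable random vectors we write $Z\preceq Z'$ if $\mathbb EF(Z)\le\mathbb EF(Z')$ for all Lipschitz convex $F$. By monotone approximation, the inequality then holds for all proper lower semicontinuous convex $F$.

## 3. Priors with Gaussian residuals

### 3.1. A random truth

The discrepancy principle asks the residual to have the size of the noise. The next result gives it the law of the noise.

**Theorem 3.1.** *Let $Z$ be a bounded random vector in $\mathbb R^J$, independent of $\xi$, and let $Y=Z+\xi$. There is a proximal map $T$ such that*

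$$Y-T(Y)\sim N(0,\sigma^2I)\qquad\text{and}\qquad T(Y)\preceq Z.$$

*In particular, $T$ takes its values in the closed convex hull of the support of $Z$.*

### 3.2. A fixed truth

A minimizer $\tilde u$ of $F(y-Au)+H(u)$ over $K$ satisfies the basic inequality $F(y-A\tilde u)+H(\tilde u)\le F(\xi)+H(u^\dagger)$. A MAP estimator can reproduce this in expectation while keeping the quadratic misfit.

**Theorem 3.2.** *Let $K\subset X$ be nonempty, compact and convex. Let $H:X\to\mathbb R$ be continuous and convex, and let $F:\mathbb R^J\to\mathbb R$ be convex with $F(z)=O(e^{|z|^2/(4\sigma^2)})$. For every $\eta>0$ there is an admissible prior on $K$ whose MAP estimator satisfies*

$$\mathbb E_{u^\dagger}\big[F(y-A\hat u)+H(\hat u)\big]\le\mathbb EF(\xi)+H(u^\dagger)+\eta\qquad\text{for all }u^\dagger\in K.\tag{3.1}$$

## 4. Main results

From now on $K$ is nonempty, compact, convex and symmetric, and $\|\cdot\|$ is a continuous seminorm.

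### 4.1. Near-minimax MAP estimators

**Definition 4.1.** The *stochastic modulus* of the problem is

$$\rho(K)=\sup\big\{(\mathbb E\|h\|^2)^{1/2}:\ h\text{ a random element of }K,\ Ah\preceq\xi\big\}.$$

**Lemma 4.2.**

*(i) For every $\eta>0$ there is an even Lipschitz convex $F\ge0$ such that $\|h\|^2\le F(Ah)$ for all $h\in K$, and $\mathbb EF(\xi)\le\rho(K)^2+\eta$.*

*(ii) For every positive $t\ge\rho(K)$ there is a seminorm $q\le|\cdot|/\sigma$ on $\mathbb R^J$ such that $\mathbb Ee^{q(\xi)^2/8}\le3$ and*

$$\|h\|\le3t\max\{1,q(Ah)\}\qquad\text{for all }h\in K.$$

**Theorem 4.3.** *We have*

$$\tfrac12R(K)\le\rho(K)\le\big(4\sqrt2+3\log(1+N)\big)R(K).$$

*For a Hilbertian loss, $3\log(1+N)$ can be replaced by $2\sqrt{\log(1+N)}$.*

**Theorem 4.4.** *For every $\eta>0$ there is an admissible prior on $K$ whose MAP estimator satisfies $r(\hat u,K)\le2\rho(K)+\eta$. In particular, there is an admissible prior on $K$ with*

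$$r(\hat u,K)\le\big(12+6\log(1+N)\big)R(K).$$

*For a Hilbertian loss, $6\log(1+N)$ can be replaced by $4\sqrt{\log(1+N)}$.*

**Remark 4.5.** If $K$ is compact and convex but not symmetric, the same proof gives these bounds with $\rho$ and $R$ evaluated at $(K-K)/2$.

### 4.2. Adaptation of the MAP estimator

Let $D=\max_{u\in K}\|u\|$, and assume $b,D>0$.

**Theorem 4.6.** *Let $\mathcal K$ be a family of nonempty compact convex symmetric subsets of $K$, totally ordered by inclusion, and let $0<\delta\le\min\{1/2,\sigma/b\}$. There is one admissible prior on $K$ whose MAP estimator satisfies*

$$r(\hat u,K')\le C\log^2(1/\delta)\,\big(R(K')+\delta D\big)\qquad\text{for all }K'\in\mathcal K.$$

### 4.3. Sparsity-promoting and edge-preserving classes

Theorem 4.4 applies to $\{u:|u|\le1,\ \mathrm{TV}(u)\le1\}$ in $L^p(\mathbb T^d)$ for $1\le p<\infty$. It also applies to the unit ball of $B^s_1(\mathbb T^d)$ in any space in which that ball is compact. The measurements may be limited-angle or sparse-angle tomographic data, or samples of a blurred image, and the minimax rate need not be known. Theorem 4.6 treats the unit balls of all $B^s_1$ with $s\ge s_0$ at once, provided the largest is compact.

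The Besov prior itself does not always have these properties.

**Example 4.7.** Take $s=1$ and $d=3$. In wavelet coordinates, $K=\{\sum_\ell\ell^{-1/6}|u_\ell|\le1\}$. Let $X$ have the norm $\|u\|^2=\sum_\ell\ell^{-1/2}u_\ell^2$, and let $A$ return the first $J$ coefficients. Keeping only the first $n=\lceil\sigma^{-2}\rceil$ observations gives

$$R(K)^2\le2\sigma^2n^{1/2}+n^{-1/6}.$$

This tends to zero with $\sigma$, uniformly in $J\ge n$.

The MAP estimator of a rescaled $B^1_1$ prior soft-thresholds $y_\ell$ at $\lambda\ell^{-1/6}$. Let $u^\dagger$ be the first basis vector. If $\lambda\ge1/2$, the first coefficient is wrong by at least $1/2$ with probability at least $1/2$. If $\lambda<1/2$, each coefficient with $\sigma^{-6}\le\ell\le J$ contributes at least $c\sigma^2\ell^{-1/2}$ to the squared risk. So for large $J$ the squared risk is at least $1/8$ for every fixed $\lambda$.

## 5. Connections to optimal recovery

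For a closed symmetric convex set $P\subset\mathbb R^J$ with $\mathbb P(\xi\in P)\ge3/4$, let

$$\omega(P)=\sup\{\|h\|:h\in K,\ Ah\in P\}.$$

This is the modulus of the deterministic problem with noise in $P$. The proof of lemma 4.2(ii) gives $\inf_P\omega(P)\le3\rho(K)$. Conversely, the gauge $q$ of any such $P$ satisfies $\|h\|\le\omega(P)\max\{1,q(Ah)\}$ on $K$, and $\mathbb Eq(\xi)^2\le C$. Hence $\rho(K)\le C\omega(P)$.

Theorem 4.3 therefore says that the Gaussian problem is equivalent, up to a logarithm, to a deterministic problem with a well-chosen noise set. For one linear functional only a constant is lost [12]. In general the loss cannot be bounded by a constant.

**Proposition 5.1.** *For every integer $L\ge2$ there is a finite-dimensional problem with*

$$\log N\asymp L\log L,\qquad\rho(K)\ge L,\qquad R(K)\le C\log L.$$

*Along this sequence, $\rho(K)/R(K)\ge c\log N/(\log\log N)^2$.*

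## 6. Proofs

### 6.1. Proofs of results in section 2

**Proof of lemma 2.2.** After a translation, the affine hull $V$ of $K_0$ is a linear subspace. The posterior has a continuous compactly supported density $p$ on $V$. By strict convexity, $p$ has a unique maximizer $\hat u(y)$. Uniqueness and compactness give continuity in $y$.

Let $v_\epsilon$ be the volume of $B_\epsilon(0)\cap V$. For $u\in X$, the convex set $E=B_\epsilon(u)\cap V$ satisfies $(E-E)/2\subset B_\epsilon(0)\cap V$. By the Brunn–Minkowski inequality its volume is at most $v_\epsilon$. Thus every $\epsilon$-ball has posterior mass at most $v_\epsilon\max p$.

The mass of $B_\epsilon(u)$ divided by $v_\epsilon$ tends to $p(u)$ if $u\in V$, and to zero otherwise. Both definitions of a mode therefore select exactly $\hat u(y)$. ∎

### 6.2. Proofs of results in section 3

We use the following known facts. Let $e^{-V_0}$ and $e^{-V_1}$ be smooth positive probability densities on $\mathbb R^J$ with finite second moments.

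- There is a gradient $S$ of a convex function that pushes the first measure to the second [3].
- The map $S$ is a smooth diffeomorphism of $\mathbb R^J$. This is Caffarelli's regularity theory; see [8] for unbounded domains.
- If $D^2V_0\le I\le D^2V_1$, then $S$ is 1-Lipschitz [4, 7].

**Proof of theorem 3.1.** By scaling, assume $\sigma=1$. The density of $Y$ is proportional to $\exp(\Lambda(y)-|y|^2/2)$, where

$$\Lambda(y)=\log\mathbb E\exp\big(\langle y,Z\rangle-|Z|^2/2\big).$$

The function $\Lambda$ is smooth and convex, with gradient $m(y)=\mathbb E[Z\mid Y=y]$.

Let $S$ be the map above from the law of $Y$ to $N(0,I)$. The contraction theorem applies, so $DS$ is symmetric with $0<DS\le I$. Set $T=\mathrm{Id}-S$. Then $T$ is a gradient with $0\le DT<I$, hence a proximal map. By construction $Y-T(Y)=S(Y)$ is standard Gaussian.

To prove the order relation, let $H$ be smooth and convex with bounded first and second derivatives. Define the bounded smooth vector fields $f=\nabla H\circ T$ and $g=f\circ S^{-1}$. Integration by parts against the law of $Y$ gives

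$$\mathbb E\langle Y-m(Y),f(Y)\rangle=\mathbb E\operatorname{div}f(Y),\qquad\operatorname{div}f=\operatorname{tr}\big(D^2H(T)\,DT\big)\ge0.\tag{6.1}$$

The matrices $DT$ and $DS$ commute, so $DT\,DS^{-1}-DT=(DT)^2DS^{-1}$ is symmetric and positive semidefinite. Therefore

$$(\operatorname{div}g)\circ S=\operatorname{tr}\big(D^2H(T)\,DT\,DS^{-1}\big)\ge\operatorname{div}f\ge0.$$

Gaussian integration by parts now gives

$$\mathbb E\langle S(Y),f(Y)\rangle=\mathbb E\operatorname{div}g(S(Y))\ge\mathbb E\operatorname{div}f(Y).\tag{6.2}$$

To justify the equality, insert smooth cutoffs increasing to one whose gradients tend uniformly to zero. The term with $\operatorname{div}g\ge0$ converges monotonically, and the other terms converge because $g$ is bounded.

Subtracting (6.1) from (6.2) yields $\mathbb E\langle m(Y)-T(Y),\nabla H(T(Y))\rangle\ge0$. Convexity of $H$ and Jensen's inequality then give

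$$\mathbb EH(T(Y))\le\mathbb EH(m(Y))\le\mathbb EH(Z).$$

Mollification extends this to all Lipschitz convex $H$, so $T(Y)\preceq Z$.

Finally, take for $H$ the distance to the closed convex hull of the support of $Z$. Then $T(Y)$ lies in that hull almost surely. Since $T$ is continuous and $Y$ has a positive density, so does $T(y)$ for every $y$. ∎

**Proof of theorem 3.2.**

*Step 1: reduction to finitely many truths.* For a Borel map $U:\mathbb R^J\to K$, put

$$Q(U,u)=\mathbb E_u\big[F(y-AU(y))+H(U(y))\big]-H(u).$$

The integrand is bounded in absolute value by a multiple of $e^{|y|^2/(3\sigma^2)}$, uniformly in $U$. By dominated convergence, the density of $N(Au,\sigma^2I)$ depends continuously on $u$ in the $L^1$ space with this weight. Hence the functions $Q(U,\cdot)$ are uniformly equicontinuous on $K$. Choose a finite set $\Theta\subset K$ such that

$$\sup_KQ(U,\cdot)\le\max_\Theta Q(U,\cdot)+\eta/3\qquad\text{for all }U,\tag{6.3}$$

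and let $K_0=\operatorname{conv}\Theta$.

*Step 2: one proximal map for all truths.* Define

$$H_0(z)=\min\{H(u):u\in K_0,\ Au=z\},$$

with $H_0=+\infty$ outside $AK_0$. This function is convex, lower semicontinuous and bounded on $AK_0$. Let $\mathcal T$ be the convex set of proximal maps with values in $AK_0$, and put

$$Q_0(T,u)=\mathbb E_u\big[F(y-T(y))+H_0(T(y))\big]-H(u).$$

This is convex in $T$.

Given a probability measure $\pi$ on $\Theta$, apply theorem 3.1 to $Z=Au$ with $u\sim\pi$. The resulting map $T$ belongs to $\mathcal T$ and satisfies

$$\int Q_0(T,u)\,d\pi(u)\le\mathbb EF(\xi)+\int\big(H_0(Au)-H(u)\big)\,d\pi(u)\le\mathbb EF(\xi).\tag{6.4}$$

The set of vectors in $\mathbb R^\Theta$ that dominate $Q_0(T,\cdot)$ for some $T\in\mathcal T$ is convex. Suppose it missed the open convex set of vectors with all entries below $\mathbb EF(\xi)+\eta/3$. A separating functional, once normalized, would be a probability measure contradicting (6.4). So there is $T\in\mathcal T$ with

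$$\max_\Theta Q_0(T,\cdot)<\mathbb EF(\xi)+\eta/3.\tag{6.5}$$

*Step 3: realization by a prior.* Let $T$ be the proximal map of $\varphi$, and put

$$\varphi_n(z)=\inf_{z'}\{\varphi(z')+n|z-z'|^2\},$$

which is a finite convex function. In its affine hull, write $K_0=\bigcap_i\{l_i\ge0\}$, with finitely many nonconstant affine functions satisfying $l_i\le1$ on $K_0$. The barrier $B=-\sum_i\log l_i$ is nonnegative and strictly convex, and it blows up at the relative boundary. Therefore

$$\Psi_n(u)=\varphi_n(Au)+n^{-1/2}H(u)+n^{-1}B(u)$$

defines an admissible prior. Let $\hat u_n$ be its MAP estimator.

Fix $y$, and write $z_*=T(y)$, $\zeta=y-z_*$ and $M=\frac12|\zeta|^2+\varphi(z_*)$. Since $\zeta\in\partial\varphi(z_*)$,

$$\varphi_n(z)\ge\varphi(z_*)+\langle\zeta,z-z_*\rangle-\frac{|\zeta|^2}{4n}.$$

Consequently,

$$\tfrac12|y-z|^2+\varphi_n(z)\ge M+\tfrac12|z-z_*|^2-\frac{|\zeta|^2}{4n}.\tag{6.6}$$

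Let $u_*$ attain $H_0(z_*)$, let $u_0$ be a relative interior point of $K_0$, and set $u_n=u_*+(u_0-u_*)/n$. Then $B(u_n)=O(\log n)$ and $\frac12|y-Au_n|^2+\varphi_n(Au_n)\le M+O(1/n)$. Comparing the minimizer $\hat u_n$ with $u_n$ and using (6.6), we get

$$\tfrac12|A\hat u_n-z_*|^2+n^{-1/2}H(\hat u_n)\le n^{-1/2}H(u_n)+O(n^{-1}\log n).$$

The function $H$ is bounded and continuous on $K$. It follows that, for every $y$,

$$A\hat u_n(y)\to T(y),\qquad\limsup_nH(\hat u_n(y))\le H_0(T(y)).$$

The domination in step 1 and the reverse Fatou lemma give $\limsup_nQ(\hat u_n,u)\le Q_0(T,u)$ for each $u\in\Theta$. With (6.3) and (6.5), this proves (3.1) for large $n$. ∎

### 6.3. Proofs of results in section 4

**Proof of lemma 4.2.** (i) For a Lipschitz convex $F$ and a probability measure $\pi$ on $K$, set

$$\mathcal L(F,\pi)=\mathbb EF(\xi)+\int\big(\|h\|^2-F(Ah)\big)\,d\pi(h).$$

This is affine in each variable and weakly continuous in $\pi$, which ranges over a compact convex set. Fan's minimax theorem [14] therefore gives $\inf_F\max_\pi\mathcal L=\max_\pi\inf_F\mathcal L$.

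The admissible functions $F$ form a cone. Hence $\inf_F\mathcal L(F,\pi)$ equals $\int\|h\|^2d\pi$ if $Ah\preceq\xi$ under $\pi$, and $-\infty$ otherwise. Thus

$$\inf_F\Big\{\mathbb EF(\xi)+\max_{h\in K}\big(\|h\|^2-F(Ah)\big)\Big\}=\rho(K)^2.$$

Take $F$ within $\eta$ of the infimum, and add a constant so that the maximum vanishes. By symmetry of $K$ and $\xi$, we may replace $F$ by its even part. Then $F\ge F(0)\ge0$.

(ii) Take $F$ from (i) with $\mathbb EF(\xi)\le2t^2$, and let $q$ be the gauge of $P=\{F\le8t^2\}$. By Markov's inequality, $\mathbb P(\xi\in P)\ge3/4$. A symmetric slab of half-width $\sigma$ has probability below $3/4$, so $P$ contains the ball of radius $\sigma$. Thus $q\le|\cdot|/\sigma$.

Gaussian concentration gives $\mathbb P(q(\xi)>1+s)\le e^{-s^2/2}$. Using $(1+s)^2\le2+2s^2$, we obtain $\mathbb Ee^{q(\xi)^2/8}\le2e^{1/4}\le3$.

For $h\in K$, the element $h'=h/\max\{1,q(Ah)\}$ lies in $K$ and has $Ah'\in P$. Hence $\|h'\|^2\le8t^2$. ∎

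**Proof of the first assertion of theorem 4.4.** Take $F$ from lemma 4.2(i) with tolerance $\eta'$. Apply theorem 3.2 with $H=0$ and the same tolerance. For $u^\dagger\in K$, the element $h=(\hat u-u^\dagger)/2$ lies in $K$, and

$$Ah=\tfrac12\xi-\tfrac12(y-A\hat u).$$

Since $F$ is even and convex,

$$\|\hat u-u^\dagger\|^2\le4F(Ah)\le2F(\xi)+2F(y-A\hat u).$$

Taking expectations gives $r(\hat u,K)^2\le4\rho(K)^2+6\eta'$, and $\eta'$ is arbitrary. ∎

**Proof of theorem 4.3.** The inequality $R(K)\le2\rho(K)$ follows from what we have just proved. Write $R=R(K)$.

*Step 1: a two-point bound.* Suppose $h\in K$ and $|Ah|\le\sigma$. The data densities $p_\pm$ under $\pm h$ satisfy

$$\int\min(p_+,p_-)\ge2\,\mathbb P(N(0,1)>1)>\tfrac14.$$

Also $\|v-h\|^2+\|v+h\|^2\ge2\|h\|^2$ for every $v$. Averaging the two risks gives $R^2\ge\|h\|^2/4$. By scaling,

$$\|h\|^2\le4R^2\big(1+|Ah|^2/\sigma^2\big)\qquad\text{for all }h\in K.\tag{6.7}$$

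*Step 2: iterated posterior means.* Let $h$ be a random element of $K$ with $Ah\preceq\xi$. Let $\xi_0,\xi_1,\dots$ be independent copies of the noise, independent of $h$. Define

$$h_0=h/2,\qquad y_k=Ah_k+\xi_k,\qquad h_{k+1}=\mathbb E[h_k\mid y_k],\qquad Z_k=Ah_k/\sigma.$$

Every $h_k$ lies in $K$, by convexity. The order relation for $k=0$, followed by Jensen's inequality, gives

$$\mathbb Ee^{\langle\lambda,Z_k\rangle}\le e^{|\lambda|^2/8}\qquad\text{for all }\lambda\in\mathbb R^J,\ k\ge0.\tag{6.8}$$

Moreover $\mathbb E|Z_0|^2\le N/4$, because $\mathbb E|Ah|^2\le J\sigma^2$ and $|Ah|\le b$.

Let $\nu$ be the law of $Z_k$, and $\nu_y$ its conditional law given $y_k=y$, with mean $m_y$. The Gibbs variational inequality and (6.8) give

$$\langle\lambda,m_y\rangle\le\mathrm{KL}(\nu_y\,|\,\nu)+|\lambda|^2/8.$$

The choice $\lambda=4m_y$ yields $2|m_y|^2\le\mathrm{KL}(\nu_y\,|\,\nu)$. The average of the right-hand side is the mutual information of $Z_k$ and $y_k$. That is at most $\mathbb E\,\mathrm{KL}(N(Z_k,I)\,|\,N(0,I))=\frac12\mathbb E|Z_k|^2$. Hence

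$$\mathbb E|Z_{k+1}|^2\le\tfrac14\mathbb E|Z_k|^2.$$

So there is an integer $0\le L\le\log_4(1+N)$ with $\mathbb E|Z_L|^2\le1$. By (6.7),

$$\mathbb E\|h_L\|^2\le8R^2.\tag{6.9}$$

*Step 3: the size of each increment.* For any estimator $U$, Jensen's inequality gives

$$\|h_{k+1}-U(y_k)\|\le\mathbb E\big[\|h_k-U(y_k)\|\ \big|\ y_k\big].$$

Since $h_k\in K$ is independent of $\xi_k$, we have $\mathbb E\|h_k-U(y_k)\|^2\le r(U,K)^2$. The triangle inequality and an infimum over $U$ give

$$\big(\mathbb E\|h_k-h_{k+1}\|^2\big)^{1/2}\le2R.$$

Summing over $k<L$ and using (6.9),

$$(\mathbb E\|h\|^2)^{1/2}\le2(2L+\sqrt8)R\le\big(4\sqrt2+3\log(1+N)\big)R.$$

For a Hilbertian loss, the conditional mean minimizes the Bayes risk, and

$$\mathbb E\|h_k\|^2=\mathbb E\|h_{k+1}\|^2+\mathbb E\|h_k-h_{k+1}\|^2\le\mathbb E\|h_{k+1}\|^2+R^2.$$

Thus $\mathbb E\|h\|^2\le4(L+8)R^2$, which gives the stated improvement. ∎

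**End of the proof of theorem 4.4.** If $R(K)>0$, take $\eta=(12-8\sqrt2)R(K)$ and apply theorem 4.3. If $R(K)=0$, the loss vanishes on $K$ by (6.7), and any admissible prior will do. ∎

**Proof of theorem 4.6.** Let $n=\lceil\log_2(1/\delta)\rceil$. For $1\le m\le n$, set

$$t_m=2^m\delta D,\qquad w_m=n\delta^{-2m}.$$

Then $t_n\ge D\ge\rho(K)$. Define the seminorm $[u]=\|u\|/D+|Au|/b$, which is at most 2 on $K$. Choose $0<\tau\le\delta$ with $\tau^2\sum_mw_m\le1$.

Consider the union of $\{0\}$ and all $K'\in\mathcal K$ with $\rho(K')\le t_m$. It has a finite $\tau$-net for $[\cdot]$. Because the family is totally ordered, the net lies in a single one of these sets, which we call $K_m$. In particular $\rho(K_m)\le t_m$.

Let $d_m$ be the $[\cdot]$-distance to $K_m$, and let $q_m$ be the seminorm given by lemma 4.2(ii) for $K_m$ and $t_m$. Apply theorem 3.2 with $\eta=1$ and

$$F=\sum_{m=1}^ne^{q_m^2/8},\qquad H=\sum_{m=1}^nw_md_m^2.$$

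Fix $u^\dagger\in K'\in\mathcal K$, and let $m$ be the least index with $\rho(K')\le t_m$. Then $t_m\le2\rho(K')+2\delta D$, and $d_k(u^\dagger)\le\tau$ for $k\ge m$. The right-hand side of (3.1) is therefore at most

$$3n+4\sum_{k<m}w_k+2\le11\,\delta^2w_m.$$

All terms on the left are nonnegative. Using Jensen's inequality for the exponential, we obtain

$$\mathbb E\,d_m(\hat u)^2\le11\delta^2,\qquad\mathbb E\,q_m(y-A\hat u)^2\le8\log(11w_n)\le C\log^2(1/\delta).\tag{6.10}$$

Let $v,v^\dagger\in K_m$ be $[\cdot]$-nearest points to $\hat u,u^\dagger$, and put $e=d_m(\hat u)+\tau$. Lemma 4.2(ii), applied to $(v-v^\dagger)/2$, gives

$$\|\hat u-u^\dagger\|\le De+6t_m+3t_m\Big(q_m(\xi)+q_m(y-A\hat u)+\frac{be}{\sigma}\Big).$$

By (6.10) and $\delta\le\sigma/b$, the root mean square of the right-hand side is at most $Ct_m\log(1/\delta)$.

Finally, $b^2/\sigma^2\le\delta^{-2}$. Theorem 4.3 applied to $K'$ therefore gives $\rho(K')\le C\log(1/\delta)R(K')$, and the claim follows. ∎

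### 6.4. Proofs of results in section 5

**Proof of proposition 5.1.**

*The problem.* Let $\sigma=1$, $n_l=(C_0L^4)^l$ and $M_l=2^{n_l}$, where $C_0$ is a large absolute integer. Consider the rooted tree of depth $L$ in which a node $v$ of depth $l-1$ has the children $vs$, $s\in\{\pm1\}^{n_l}$. Let $X$ be the space of real functions $a$ on the nodes, with loss

$$\|a\|=\sum_{l=1}^L\ \max_{v\text{ of depth }l}|a_v|.$$

Let $K$ consist of those $a$ for which $\sum_{\text{leaves}}|a|\le1$ and each $a_v$ is the sum of $a$ over the leaves below $v$. Set $A=\frac12(A_1,A_2)$, where, for $v$ of depth $l-1$,

$$(A_1a)_v=\sqrt{2/\pi}\sum_sa_{vs}\,s\in\mathbb R^{n_l},\qquad(A_2a)_{vs}=\beta_l\big(a_{vs}-a_v/M_l\big).$$

Here $\beta_l(1-1/M_l)$ is the expected maximum of $M_l$ independent standard normals, so $\beta_l^2\asymp n_l$. Then $b^2\asymp n_L$ and $J\ge n_L$, whence $\log N\asymp L\log L$.

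*The modulus.* Write $\xi=(\xi^1,\xi^2)$, and let $h$ be the indicator of a uniformly random path from the root to a leaf.

One way to generate the path is to move from $v$ to the child $vs$ with $s=\operatorname{sign}\xi^1_v$. Then $\mathbb E[\xi^1\mid h]=A_1h$. Another way is to move to the child with the largest entry of $\xi^2$. Then $\mathbb E[\xi^2\mid h]=A_2h$.

Jensen's inequality gives $(A_1h,0)\preceq\xi$ and $(0,A_2h)\preceq\xi$. Their midpoint therefore satisfies $Ah\preceq\xi$. Since $\|h\|=L$, we get $\rho(K)\ge L$.

*An estimator.* Fix $a\in K$, and let $m(v)$ be the sum of $|a|$ over the leaves below $v$. For $v$ of depth $1\le l<L$, put $n=n_{l+1}$ and

$$x_v=n^{-1/2}\sum_sa_{vs}\,s,\qquad\text{so that }|x_v|\le m(v)\le1.$$

By Gaussian and chi-square tail bounds, the statistic $2\pi(|y^1_v|^2/n-1)$ differs from $|x_v|^2$ by more than $1/(3L^2)$ with probability at most $Ce^{-cn/L^4}$. There are at most $4^{n_l}$ nodes of depth $l$. For large $C_0$, all these statistics are therefore accurate to $1/(3L^2)$ outside an event of probability at most $L^{-2}$.

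Retain $v$ if its statistic is at least $2/(3L^2)$. For a retained node of depth $l$, estimate $a_v$ by $2y^2_v/\beta_l$, clipped to $[-1,1]$. Estimate all other coordinates by zero. The loss never exceeds $2L$, so the exceptional event contributes at most 2 to the risk.

Outside that event, every retained node lies in the deterministic set $\{m(v)\ge1/(2L)\}$, which has at most $2L^2$ elements. Each such node has root mean square error at most $2/\beta_l+1/M_l\le C/L^2$. Together they contribute at most $C$.

It remains to treat the discarded nodes. The leaves contribute at most 1. For an internal node $v$, let $v^*$ be a child maximizing $m$, and put $g(v)=m(v)-m(v^*)$. If $v$ is discarded, then $|x_v|\le1/L$. Thus $|a_{v^*}|\le1/L+g(v)$, and

$$|a_v|\le1/L+2g(v).$$

Nodes with $m(v)<1/L$ have $|a_v|<1/L$ in any case.

Along a path, each step from $v$ to a child other than $v^*$ at least halves $m$. So at most $1+\log_2L$ such steps start from nodes with $m(v)\ge1/L$. Summing over the leaves with weights $|a|$ gives

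$$\sum_{v\text{ internal},\ m(v)\ge1/L}g(v)\le1+\log_2L.$$

The discarded nodes therefore contribute at most $4+2\log_2L$, and $R(K)\le C\log L$. ∎
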